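# Whole-Game Safe Opponent Exploitation by Lazy Subgame Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

Winning as much as an exploitability budget allows is an optimization problem over the entire game. Real-time search is much cheaper, but its guarantees compare it with an equilibrium or a blueprint rather than with this optimum. We show that an online learner can compete with the optimum while spending little on each hand.

Consider a known two-player zero-sum game with perfect recall and payoffs in $[0,1]$. Its public tree has $N$ states, depth $H$ and width $n$, where the width bounds the numbers of infosets, actions and children at a state. For any $\varepsilon,\delta\in(0,1]$, our algorithm, Lazy Exploitation Search (LES), plays $T$ hands and observes only its own infosets and payoffs. Every strategy it plays is at most $\varepsilon$ more exploitable than the blueprint. Against any adaptive opponent, its expected regret to each fixed strategy with this property is at most $\delta T+\tilde O(n^3H^3N/\delta)$. It uses $\mathrm{poly}(n,H,1/\delta,\log(NT/\varepsilon))$ arithmetic operations per hand in the worst case. The dependence of the regret on $N$ and $\delta$ is optimal up to logarithms.

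## 1 Introduction

Search makes large imperfect information games manageable by refining a blueprint strategy only where play actually goes [Burch et al., 2014, Brown and Sandholm, 2017]. Against a weak opponent, we would like it also to win more than an equilibrium does, at a controlled risk. The natural target is the $\varepsilon$-safe best response [McCracken and Bowling, 2004]. Restricted Nash response (RNR) attains this trade-off [Johanson et al., 2007], but each change in the opponent model calls for another solution of the full game.

Liu et al. [2022] proposed Safe Exploitation Search (SES) to avoid that cost. SES refines the current subgame using an estimate of the opponent's range and a hand-tuned exploitation level $\alpha$. Its authors suggest it as a substitute for the whole-game safe best response. However, SES keeps the strategy above the subgames fixed, and its payoff bound is relative to an equilibrium refinement. This leaves the central question open: **can subgame refinement, with little computation per hand, compete with the best safe strategy of the whole game?**

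The difficulty is that safety couples the subgames. They share one risk budget, and a change near the root alters the ranges, and hence the exploitability, of everything below it.

We answer the question positively for online play in known two-player zero-sum games with perfect recall and any budget $\varepsilon>0$. For a public tree with $N$ states, depth $H$ and width $n$, **Lazy Exploitation Search (LES)** has three properties.

- **Safety.** With probability one, the strategy used in every hand is $\varepsilon$-safe.
- **Opponent exploitation.** Over $\tilde O(n^3H^3N/\delta^2)$ hands, its expected average payoff is within $2\delta$ of that of any fixed $\varepsilon$-safe strategy. That strategy may differ from the blueprint everywhere. The opponent may adapt, and no opponent model is supplied.
- **Computation.** Each hand costs $\mathrm{poly}(n,H,1/\delta,\log(NT/\varepsilon))$ arithmetic operations, with no preprocessing beyond the given blueprint.

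LES lets each public state learn its own plan, even when neighbouring plans disagree. On entering a state, it follows the local plan with nearly the largest weight that remains safe. This weight is an automatically chosen exploitation level. Its dual certificate tells the state and its parent how to resolve their disagreement, and the resulting updates telescope to a whole-game regret bound. Large subgames can learn slowly, so they rarely need to be solved again.

We also give games of constant width and logarithmic depth in which the regret bound is tight up to logarithms. In the same games, a method that pays for the full game at every strategy change needs $\tilde\Omega(N^2)$ hands on a polylogarithmic budget per hand, whereas LES needs $\tilde O(N)$.

## 2 Related work

**Search in imperfect information games.** Safe subgame solving protects a refinement by bounding the opponent's counterfactual values [Burch et al., 2014, Brown and Sandholm, 2017]. The promises used below come from this idea. SES, OX-Search [Ge et al., 2024] and continual depth-limited responses [Milec et al., 2021] add an opponent model, with payoff guarantees relative to an equilibrium or a blueprint. Milec et al. [2025] also use the model beyond the depth limit. To our knowledge, no search method has been shown to have vanishing regret against all $\varepsilon$-safe strategies at a cost per hand polylogarithmic in $N$.

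**Opponent exploitation.** Johanson et al. [2007], Ganzfried and Sandholm [2015] and Bernasconi-de Luca et al. [2021] optimize over the full game. The closest recent work in its notion of safety is Li and Huang [2026]. They certify every deployed strategy by a full-tree best response, and identify that requirement as an obstacle to scaling. Müller et al. [2025] combine low regret with a bound on cumulative loss, which is a different requirement from safety in each hand.

**Online learning.** Generic bandit linear optimization [Abernethy et al., 2008] can be run on the safe polytope, at a cost per hand polynomial in $N$. Without a safety constraint, updates along the played path suffice, and square-root dependence on game size is attainable [Kozuno et al., 2021, Bai et al., 2022, Fiegel et al., 2023]. Like CFR [Zinkevich et al., 2007], these methods rely on choosing behavior independently at different infosets, which safety forbids. Regret circuits handle extra constraints through approximate feasibility or a projection onto the full constrained set [Farina et al., 2019]. Our contribution is to obtain exact safety, near-optimal regret and low cost together.

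We adapt several known techniques: gauge projections [Mhammedi, 2022], exponential measures on convex sets [Bubeck and Eldan, 2015], balanced exploration [Bai et al., 2022, Fiegel et al., 2023], optimism at rarely reached states [Brafman and Tennenholtz, 2002], dilated bonuses [Luo et al., 2021], and partial rebuilding of data structures [Overmars, 1983].

## 3 Notations and background

We consider a finite two-player zero-sum game with perfect recall. We control player 2 (P2), whose payoff $u$ lies in $[0,1]$.

Histories are grouped into **public states**, which form a tree with root $o$. The root contains only the empty history, each move leads to a child state, and the terminal histories are exactly those in the leaves. The histories of a state $s$ are partitioned into augmented infosets $\mathcal I_i(s)$ for each player $i$. A player who does not act has one dummy action. By perfect recall, each non-root infoset follows a unique infoset-action pair of the same player in the parent state $s^-$. We write $I$ for infosets of P2 and $J$ for those of P1.

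The **subgame** at $s$ is its subtree, which has $N_s$ states. Let $N=N_o$, and let $H\ge1$ be the depth. The **width** $n\ge2$ bounds each $|\mathcal I_i(s)|$, the number of actions at an infoset, and the number of children of a state.

For infosets $I,J$ in a leaf, let $A(I,J)=\sum_{h\in I\cap J}\pi_c(h)u(h)\in[0,1]$, where $\pi_c$ is the chance reach. The public tree, the infoset trees, these numbers and a **blueprint** $\sigma$ are given in random-access memory. We count arithmetic operations on real numbers.

A strategy of P2 is identified with its own reach probabilities $x(I)$ and $x(I,a)$. Its expected payoff against $y$ is $u(x,y)$. Put $V=\min_y u(\sigma,y)$.

**Definition 3.1.** The set of **$\varepsilon$-safe** strategies is $\mathcal X_\varepsilon=\{x:\min_yu(x,y)\ge V-\varepsilon\}$.

These are the strategies whose exploitability exceeds the blueprint's by at most $\varepsilon$. The blueprint need not be an equilibrium.

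Before hand $t$, P2 fixes a strategy $x_t$. P1 then chooses $y_t$, knowing $x_t$ and the entire past. P2 observes only its own infosets and its realized payoff. We measure performance by

$$\mathrm{Reg}_T=\max_{x\in\mathcal X_\varepsilon}\ \mathbb E\sum_{t=1}^T\big(u(x,y_t)-u(x_t,y_t)\big).$$

The parameters $\varepsilon,\delta\in(0,1]$ and $T$ are known. Set

$$\eta=\frac{\delta}{240H^2},\qquad L=\log\frac{nNT}{\delta\varepsilon}.$$

For a cone $K$, let $K^*$ be the set of linear functionals that are nonnegative on $K$.

## 4 Method

### 4.1 Lazy Exploitation Search

**Promises.** We start from the sequence-form linear program [Koller et al., 1994]. Let $P_s$ be the cone of vectors $\zeta=(x,b)$, indexed by the subgame at $s$, that satisfy

$$
\begin{aligned}
&x\ge0,\qquad x(I)=\textstyle\sum_a x(I,a)&&\text{for nonterminal } I,\\
&x(I')=x(I,a)&&\text{if } I' \text{ follows }(I,a),\\
&b(J)\le\textstyle\sum_{J'\text{ follows }(J,a)}b(J')&&\text{for nonterminal } J \text{ and each } a,\\
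&b(J)\le\textstyle\sum_I A(I,J)x(I)&&\text{for terminal } J,\\
&b(J)\ge-2\textstyle\sum_{I\in\mathcal I_2(s')}x(I)&&\text{for } J\in\mathcal I_1(s').
\end{aligned}\tag{1}
$$

Thus $b(J)$ is a counterfactual payoff that P2 guarantees at $J$. The last line only serves to make the cone pointed.

The **promise** $\zeta[s]$ consists of the coordinates $x(I)$ and $b(J)$ at $s$. For non-leaf $s$, the **local plan** $\zeta_s$ consists of $\zeta[s]$, the coordinates $x(I,a)$ at $s$, and the promises at the children. Define

$$C_s=\{\zeta[s]:\zeta\in P_s\},\qquad K_s=\{\zeta_s:\zeta\in P_s\}.$$

A functional in $C_s^*$ can be read as an element of both $K_s^*$ and $K_{s^-}^*$. For any of these vectors $w$, we write $w(I)$ and $w(I,a)$ for its $x$-coordinates.

**Plans.** Give each $I\in\mathcal I_2(s)$ the weight $N_s$. Let $x^\circ$ be the strategy that takes each action with probability proportional to the total weight of P2's infosets below it. Define the **mass** of a promise or plan by

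$$m_s(w)=N_s\sum_{I\in\mathcal I_2(s)}\frac{w(I)}{x^\circ(I)}.$$

Each non-leaf state stores a linear cost $\theta_s$, positive on $K_s\setminus\{0\}$. Let $\bar z$ be the mean of the density proportional to $e^{-\theta_s}$ on $K_s$. A vector $z$ is a **center** of $\theta_s$ if

$$(1-\eta)f(z)\le f(\bar z)\le(1+\eta)f(z)\quad\text{for all } f\in K_s^*.\tag{2}$$

This implies $z\in K_s$. The state's current plan $z_s$ is the center computed at its last refresh.

**Exploitation levels.** State $s$ inherits the promise $w_s=z_{s^-}[s]$, with $w_o=(1,V-\varepsilon)$ at the root. Its own plan assumes the promise $v_s=z_s[s]$, which is usually different. A **split** at a non-leaf $s$ consists of a level $\alpha_s>0$, a fallback $\varphi_s\in P_s$ and a price $\lambda_s\in C_s^*$ such that

$$w_s=\alpha_sv_s+\varphi_s[s],\qquad \lambda_s(v_s)=1,\qquad \lambda_s(w_s)\le(1+\eta)\alpha_s.\tag{3}$$

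The fallback keeps the part of the promise that the plan does not cover. The price certifies that $\alpha_s$ is nearly maximal. Plans are not normalized, so $\alpha_s$ can exceed one. Let $\bar\alpha_s$ be the product of the levels from $o$ to $s$ inclusive, and put $\bar\alpha_{o^-}=1$.

Initially $\theta_s=m_s/\eta$, and all non-leaf states are refreshed as in step 4. An **active** hand then proceeds in four steps.

1. **Play.** P2 starts *on plan*. On arriving on plan at an infoset $I$ of a non-leaf $s$, it privately stays on plan with probability $\alpha_sv_s(I)/w_s(I)$. If it stays, it takes action $a$ with probability $z_s(I,a)/v_s(I)$. Otherwise it uses the action probabilities of $\varphi_s$ for the rest of the hand.

2. **Credit.** Call a non-leaf state *rare* if $\bar\alpha_s<60H$. The *frontier* consists of the first state on each root-to-leaf path that is rare or a leaf. Nothing is updated unless P2 arrives on plan at a frontier state $e$, say in infoset $I$. Let $U$ be the realized payoff if $e$ is a leaf, and $U=1$ otherwise. Set
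$$f(\zeta)=\frac{U\,\zeta(I)}{\bar\alpha_{e^-}w_e(I)}.\tag{4}$$
Start step 3 at $e$ if $e$ is not a leaf and $\bar\alpha_{e^-}w_e(I)\ge60H\,v_e(I)$. Otherwise start it at $e^-$.

3. **Back up.** At each state $s$ from the starting state to the root, perform in order
$$p_s=f(z_s),\quad q_s=p_s(1+9\eta+9p_s),\quad \theta_s\leftarrow\theta_s-f+q_s\lambda_s,\quad f\leftarrow q_s\lambda_s.\tag{5}$$

4. **Refresh.** Refresh each state whose values $p_s$ since its last refresh sum to at least $\eta$. To refresh $s$, compute a center $z_s$ of $\theta_s$. While $m_s(z_s)>\eta$, add $m_s/\eta$ to $\theta_s$ and compute a new center. Afterwards, recompute the splits at all refreshed states and their non-leaf children.

If $e=o$, step 3 starts at $o$, because $60H\,v_o(I)\le60H\eta\le1$.

Initialization and step 4 receive a fixed budget of operations between consecutive hands. While such a job is unfinished, LES plays **waiting** hands, in which it follows the blueprint and learns nothing. Appendix A gives the full procedure.

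**Theorem 4.1.** *(safety) In the setting of Section 3, with probability one, every strategy $x_t$ played by LES belongs to $\mathcal X_\varepsilon$.*

Appendix B.1 contains the proof. The guarantee holds conditionally on the past, so an opponent who manipulates the learner and then inspects its strategy cannot exceed the budget.

**Theorem 4.2.** *(opponent exploitation) In the setting of Section 3, LES can be run with at most $\mathrm{poly}(n,H,1/\delta,L)$ arithmetic operations per hand, including initialization, so that against every adaptive opponent*

$$\mathrm{Reg}_T\le\delta T+O\!\left(\frac{n^3H^3NL}{\delta}\right).$$

The proof is in Appendices B.2–B.4. Its starting point is that each term $q_s\lambda_s$ in (5) is added at a state and subtracted at its parent. These terms cancel on any strategy of the whole game, even though LES's own plans disagree.

Tuning $\delta$ gives regret $\tilde O(\sqrt{n^3H^3NT})$, at a cost per hand that is then also polynomial in $T/N$. For fixed $\delta$, restarts allow LES to follow a changing opponent.

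**Corollary 4.3.** *There is $T_0=O(n^3H^3N\delta^{-2}\log\frac{nN}{\delta\varepsilon})$ with the following property. If $y_1,\dots,y_T$ is fixed in advance and changes at most $S$ times, then LES restarted every $T_0$ hands satisfies*

$$\sum_{t=1}^T\Big(\max_{x\in\mathcal X_\varepsilon}u(x,y_t)-\mathbb E\,u(x_t,y_t)\Big)\le2\delta T+(S+1)T_0.$$

Indeed, choose $T_0$ so that Theorem 4.2 gives $2\delta T_0$ on each complete block without a change. At most $S+1$ other blocks remain, and each costs at most $T_0$.

### 4.2 Solving the Subgames

Centers and splits are computed from linear programs on the subgame alone. These programs have small treewidth, and $K_s$ has dimension at most $3n^2$.

**Proposition 4.4.** *Provided no earlier call has failed, each center or split requested by LES at $s$ can be computed with failure probability at most $\beta$, using $N_s\cdot\mathrm{poly}(n,H,1/\delta,L,\log(1/\beta))$ operations in expectation.*

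The factor $N_s$ in the mass offsets this cost. If $\mu_s$ is the probability that $(x^\circ,y_t)$ reaches $s$, then in expectation hand $t$ contributes at most $2\mu_s/N_s$ of the amount that triggers a refresh. In particular, after initialization the root is refreshed at most $2T/N$ times in expectation. The expected total size of the refreshed subgames averages at most $2H$ per hand.

## 5 Comparison with Whole-Game Recomputation

Let $M$ be a power of two. In the game $G_M$, P1 publicly selects one of $M$ tables by binary moves and then privately chooses $0$, $1$ or *quit*. P2 guesses a bit and receives $1$ if the guess equals P1's choice, and $0$ otherwise. Here $N=\Theta(M)$, $n=3$ and $H=O(\log N)$. Every strategy is safe, because P1 can quit.

**Proposition 5.1.** *Let $T$ be a multiple of $M$, and fix any algorithm for $G_M$.*

*(a) Some fixed opponent sequence forces $\mathrm{Reg}_T\ge\sqrt{MT}/4$.*

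*(b) If the algorithm changes its strategy at most $S$ times, some fixed opponent sequence forces $\mathrm{Reg}_T\ge T(1/2-S/M)$.*

The short proof, which uses standard arguments, is in Appendix B.5. For $\delta\le1/8$ and $T=M\lfloor1/(64\delta^2)\rfloor$, part (a) gives regret $\delta T+\Omega(N/\delta)$. So unlimited computation cannot improve the dependence of Theorem 4.2 on $N$ and $\delta$ beyond logarithms.

Part (b) applies to any method that spends at least $N$ operations on each change of strategy, such as recomputing RNR or a full-tree certificate. With $c$ operations per hand, it has $S\le cT/N$. Its worst-case average regret is therefore at least $1/4$ whenever $T\le MN/(4c)$. For polylogarithmic $c$ it needs $\tilde\Omega(N^2)$ hands to do better, while LES needs $\tilde O(N)$.

## 6 Conclusion

Lazy subgame refinement can compete with the best $\varepsilon$-safe strategy of the whole game while remaining safe in every hand. It needs neither an opponent model nor a tuned exploitation level. Its cost per hand is polynomial in the width, depth and inverse accuracy, and polylogarithmic in the number of public states.

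The result has limits. It requires $\varepsilon>0$, a known game and memory of order $n^2NH$. The polynomial in the running time is large, since we use general volume algorithms, and we report no experiments. The regret bound holds in expectation against fixed comparators. Finally, Proposition 5.1 shows that learning in far fewer than $N$ hands needs further assumptions. Combining the updates (5) with models that generalize across public states is a natural next step.

## A Algorithm

```
Algorithm 1: Lazy Exploitation Search
job <- compute V, all N_s and x°; set θ_s = m_s/η; refresh all non-leaf states
for t = 1, ..., T:
    advance the job, if any, by at most the per-hand budget
    if the job is unfinished, or a check has ever failed:
        play the blueprint
    else:
        play, credit and back up (steps 1-3)
        job <- step 4
```

Every job ends with a **check**. Each new $z_s$ must satisfy all constraints of (1) that involve only its coordinates. Each new split must satisfy $\alpha_s>0$, $\varphi_s\in P_s$ and the first equation of (3). This costs $N_s\,\mathrm{poly}(n)$ per refreshed state, and it succeeds whenever the calls were correct.

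## B Proofs

### B.1 Proof of Theorem 4.1

If $(x,b)\in P_o$, backward induction shows that $b(J)$ is at most P2's counterfactual payoff at $J$ against a best response. Hence a root promise $w_o$ implies $x\in\mathcal X_\varepsilon$. Conversely, these worst-case counterfactual payoffs are nonnegative and satisfy (1), and the root coordinate can then be lowered to any value at least $-2$. So every $x\in\mathcal X_\varepsilon$ extends to an element of $P_o$ with promise $w_o$.

The blueprint is safe, so consider an active hand. All checks have succeeded. Define $\zeta^s\in P_s$ from the bottom up: its local plan is $z_s$, and its restriction to each non-leaf child $c$ is $\alpha_c\zeta^c+\varphi_c$. These agree on their shared coordinates by (3). Every constraint of $P_s$ involves only $z_s$ or only one child subgame, so $\zeta^s\in P_s$. Thus $\zeta=\alpha_o\zeta^o+\varphi_o$ lies in $P_o$ and has promise $w_o$.

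For $I\in\mathcal I_2(s)$, unrolling the definition gives

$$\zeta(I,a)=\bar\alpha_sz_s(I,a)+\sum_{c\text{ on the path from }o\text{ to }s}\bar\alpha_{c^-}\varphi_c(I,a).$$

By induction down the tree, P2's own contribution to the probability of arriving at $I$ on plan is $\bar\alpha_{s^-}w_s(I)$. Of this, $\bar\alpha_sv_s(I)$ stays on plan and $\bar\alpha_{s^-}\varphi_s(I)$ leaves. So the first term above is P2's reach of $(I,a)$ on plan, and the term for $c$ is its reach after leaving the plan at $c$. The played strategy is therefore the $x$-part of $\zeta$, which is safe. ∎

### B.2 Geometry of the Cones

We use as coordinates on $K_s$ the values $x(I,a)$ at $s$ and the values $b(J)$ at $s$ and its children. There are $d\le3n^2$ of them. Let $W=\sum_sN_s|\mathcal I_2(s)|\le2nNH$.

**Lemma B.1.** *Every strategy $x$ satisfies $\sum_sm_s(x)=W$. Every coordinate of $x^\circ$ is at least $1/W$.*

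**Proof.** Write $\omega(I)$ for the weight of $I$, $W(I)$ for the total weight at or below $I$, and $W(I,a)$ for the weight below $(I,a)$. We claim that the sum of $\omega(I')x(I')/x^\circ(I')$ over $I'$ at or below $I$ equals $W(I)x(I)/x^\circ(I)$. This follows by backward induction from

$$\frac{W(I,a)}{x^\circ(I,a)}=\frac{W(I)-\omega(I)}{x^\circ(I)}\quad\text{and}\quad\sum_ax(I,a)=x(I).$$

At the root, the claim is the first assertion. Choosing $x$ with $x(I)=1$ gives $x^\circ(I)\ge1/W$. Every pair $(I,a)$ is followed by an infoset, so the bound holds for pairs too. ∎

Put

$$\tau=\frac1{nNW},\qquad r=\frac{\tau}{4n^2},\qquad R=2n^2N,\qquad \xi=\frac{\eta\varepsilon}4.$$

Let $b^\circ(J)$ be $-\tau$ times the number of P1's infosets at or below $J$, and let $\zeta^\circ=(x^\circ,b^\circ)$.

**Lemma B.2.**

*(a) The vector $\zeta^\circ$ satisfies (1), with slack at least $\tau$ in every inequality. The sup-norm balls of radius $r$ around $\zeta^\circ_s$ and $\zeta^\circ[s]$ lie in $K_s$ and $C_s$, respectively.*

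*(b) Every $\zeta\in P_s$ has $\|\zeta\|_\infty\le R\,m_s(\zeta)$.*

*(c) For every $x\in\mathcal X_\varepsilon$ there is $\zeta^*=(x^*,b^*)\in P_o$ with $\zeta^*[o]=w_o$, $x^*\ge(1-\eta)x$ and $\zeta^*-\xi\zeta^\circ\in P_o$.*

**Proof.** (a) We have $-1/W\le b^\circ\le-\tau$ and $x^\circ\ge1/W$. Also, the count defining $b^\circ(J)$ exceeds the sum of the counts of its successors. This gives the slacks.

Now perturb the local coordinates by at most $r$, and extend $x$ downwards with the action probabilities of $x^\circ$. Every reach stays at least $3/(4W)$, and every $b(J)$ stays in $[-5/(4W),0]$. A constraint in the third line of (1) changes by at most $(1+n^2)r\le\tau$. So (1) still holds.

(b) Every reach is at most $m_s(\zeta)$. Then (1) gives $-2n\,m_s(\zeta)\le b(J)\le n^2N\,m_s(\zeta)$.

(c) Extend $x$ to $\zeta^x\in P_o$ with promise $w_o$. Extend the blueprint to $\zeta^\sigma\in P_o$ with root $b$-coordinate

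$$V-\varepsilon+\frac{\xi}{\eta-\xi}\,(V-\varepsilon-b^\circ_o),$$

where $b^\circ_o$ is the root coordinate of $b^\circ$. This number lies in $[-2,V]$, because $\xi/(\eta-\xi)\le\varepsilon/3$ and $V-\varepsilon-b^\circ_o\in[-1,2]$. Take $\zeta^*=(1-\eta)\zeta^x+(\eta-\xi)\zeta^\sigma+\xi\zeta^\circ$. ∎

For a linear functional $\theta$, define the potential $\Phi_s(\theta)=\int_{K_s}e^{-\theta(z)}dz$.

**Lemma B.3.** *Let $\theta$ be positive on $K_s\setminus\{0\}$, with mean $\bar z$, and let $f,g\in K_s^*$.*

*(a) If $c\in\mathbb R$ and $cf(\bar z)<1$, then $\Phi_s(\theta-cf)\le\Phi_s(\theta)/(1-cf(\bar z))$.*

*(b) On $K_s$ we have $f\le f(\bar z)\,\theta$.*

*(c) If $f(\bar z)<1/2$ and $g(\bar z)(1-2f(\bar z))\ge f(\bar z)$, then $\Phi_s(\theta-f+g)\le\Phi_s(\theta)$.*

**Proof.** (a) This is a classical comparison. Assume $f\ne0$. By Prékopa's theorem, $f(z)$ has a log-concave density on $[0,\infty)$. Its log-ratio to the exponential density with the same mean is concave, so it exceeds that density only on an interval. The two densities have equal mass and mean, so they either coincide or cross twice.

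Given a convex function, subtract the affine function that agrees with it at the two crossings. The difference is nonpositive between them and nonnegative outside. Hence the convex function has at least as large an expectation under the exponential law. Apply this to $t\mapsto e^{ct}$.

(b) A functional with finite potential is nonnegative on the full-dimensional cone $K_s$. Let $c$ increase to $1/f(\bar z)$ in (a).

(c) By Cauchy–Schwarz and (a),

$$\Phi_s(\theta-f+g)^2\le\Phi_s(\theta-2f)\,\Phi_s(\theta+2g)\le\frac{\Phi_s(\theta)^2}{(1-2f(\bar z))(1+2g(\bar z))}.$$

The hypothesis says that the denominator is at least one. ∎

By (2) and Lemma B.3(b), a center $z$ of $\theta$ has $f(z)\ge f(\zeta_s^\circ)/(2\theta(\zeta^\circ_s))$ for all $f\in K_s^*$. Equivalently,

$$z-\frac{\zeta_s^\circ}{2\theta(\zeta_s^\circ)}\in K_s.\tag{6}$$

In particular, the denominators in steps 1 and 2 are positive.

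### B.3 Proof of Theorem 4.2

Lemmas B.4–B.6 concern the run before any call has failed.

For an active hand $t$, let $f_t$ be the functional (4), and let $Y_t=q_o\lambda_o(w_o)$. Both are zero if there is no update. Put $p_s=0$ at states that are not updated. Let $\mathbb E_t$ condition on the past and on $y_t$. Let $\mu_s$ be the probability that $(x^\circ,y_t)$ reaches $s$, so that $\sum_{s\text{ non-leaf}}\mu_s\le H$.

**Lemma B.4.** *In every active hand, $p_s\le1/(30H)$ and $Y_t\le2$. Moreover,*

$$\mathbb E_t\,p_s\le\frac{2\eta\mu_s}{N_s},\qquad \mathbb E_t\,Y_t\le u(x_t,y_t)+116\eta H^2,$$

*and $\mathbb E_t\,f_t(x)\ge u(x,y_t)$ for every strategy $x$.*

**Proof.** *Pathwise bounds.* Let $X$ be the value of $\bar\alpha_sp_s$ at the starting state, with $X=0$ if there is no update.

- If the backup starts at $e^-$, then $X=U\le1$.
- If it starts at $e$, then $X=\alpha_ev_e(I)/w_e(I)\le1$, and the starting condition gives $p_e\le1/(60H)$.

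By (3) and (5), every updated state satisfies

$$\bar\alpha_{s^-}q_s\lambda_s(w_s)\le(1+\eta)\bar\alpha_sq_s\le\bar\alpha_sp_s\exp(10\eta+9p_s).$$

The left side equals $\bar\alpha_{s^-}p_{s^-}$, or $Y_t$ when $s=o$.

We argue by induction up the path. While the earlier values of $p$ are at most $1/(30H)$, the accumulated exponent is at most $10\eta H+0.3<\ln2$. So $\bar\alpha_sp_s\le2$. States above the frontier have $\bar\alpha_s\ge60H$, which gives $p_s\le1/(30H)$ and continues the induction. Thus $Y_t\le2$. Since $\exp(\gamma)\le1+2\gamma$ on $[0,1]$, we also get

$$Y_t\le X+20\eta H+18\sum_sp_s.\tag{7}$$

*Expectations.* Let $\kappa(I)$ be the total reach of $I$ due to chance and $y_t$. Put $\kappa_s=\sum_{I\in\mathcal I_2(s)}\kappa(I)v_s(I)$. Since $m_s(v_s)\le\eta$, we have $v_s(I)\le\eta x^\circ(I)/N_s$. Therefore $\kappa_s\le\eta\mu_s/N_s$ and $\sum_s\kappa_s\le\eta H$.

P2 arrives at $I\in\mathcal I_2(s)$ on plan with probability $\kappa(I)\bar\alpha_{s^-}w_s(I)$. There are three cases for a non-leaf $s$.

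- If $s$ is above the frontier, it is updated only when P2 stays on plan at $s$. This has probability $\bar\alpha_s\kappa_s$, and $p_s\le2/\bar\alpha_s$.
- If $s$ is on the frontier, arrival at $I$ gives $p_s\le v_s(I)/(\bar\alpha_{s^-}w_s(I))$.
- If $s$ is below the frontier, then $p_s=0$.

In all cases $\mathbb E_tp_s\le2\kappa_s$.

At a frontier leaf, $X$ is the realized payoff. Payoffs are nonnegative, so leaves contribute at most $u(x_t,y_t)$ to $\mathbb E_tX$. Now consider an infoset $I$ of a rare frontier state $e$. It contributes $\kappa(I)\bar\alpha_{e^-}w_e(I)$ if the backup starts at $e^-$, and $\kappa(I)\bar\alpha_ev_e(I)$ if it starts at $e$. In each case the contribution is at most $60H\kappa(I)v_e(I)$. With (7), this yields

$$\mathbb E_tY_t\le u(x_t,y_t)+60\eta H^2+20\eta H+36\eta H\le u(x_t,y_t)+116\eta H^2.$$

Finally, the denominator of (4) cancels P2's contribution to the arrival probability. So $\mathbb E_tf_t(x)$ is the payoff of $x$ against $y_t$ in the game that stops at rare frontier states and pays $1$ there. This is at least $u(x,y_t)$. ∎

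**Lemma B.5.** *At all times, $\theta_s\ge m_s$ on $K_s$. If refreshes have added $m_s/\eta$ to $\theta_s$ a total of $j$ times, then $\Phi_s(\theta_s)\le(2/3)^j\Phi_s(m_s/\eta)$.*

**Proof.** Both statements hold initially. When a refresh adds $m_s/\eta$, we have $m_s(\bar z)\ge(1-\eta)\eta$. By Lemma B.3(a), the potential is multiplied by at most $1/(2-\eta)\le2/3$. The lower bound on $\theta_s$ is also preserved.

Now let $\theta$ be the cost at the end of a refresh, with mean $\bar z$ and center $z_s$. Suppose $i\ge1$ updates have occurred since then, with values $p^{(1)},\dots,p^{(i)}$. The current cost is $\theta-F+G$, where $F,G\in K_s^*$ are the sums of the subtracted and added functionals. Put $p=F(z_s)=\sum_lp^{(l)}$ and $\gamma=\eta+p$.

No refresh was triggered before the last update, so $p-p^{(i)}<\eta$. Hence $\gamma\le2\eta+1/30\le1/6$, and $p^2\le2\eta p+(p^{(i)})^2$. Every price used in these updates satisfies $\lambda_s(v_s)=1$. Therefore

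$$G(z_s)\ge p+9\eta p+9(p^{(i)})^2\ge p(1+3\gamma).$$

We use (2), the inequality $1-\eta\ge(1+\eta)(1-2\eta)$, and $(1-2\eta)(1-2(1+\eta)p)\ge1-2\gamma$. They give

$$
\begin{aligned}
G(\bar z)\big(1-2F(\bar z)\big)&\ge(1-\eta)\,p\,(1+3\gamma)\big(1-2(1+\eta)p\big)\\
&\ge(1+\eta)\,p\,(1+3\gamma)(1-2\gamma)\\
&\ge(1+\eta)p\ \ge F(\bar z).
\end{aligned}
$$

Since $F(\bar z)<1/2$, Lemma B.3(c) shows that $\Phi_s(\theta-F+G)\le\Phi_s(\theta)$. By Lemma B.3(b), $F\le\theta/2$ and $m_s\le2\eta\theta$ on $K_s$. Thus $\theta-F+G\ge\theta/2\ge m_s$. ∎

**Lemma B.6.** *Let $k-1$ be the largest number of additions of $m_s/\eta$ made so far at any one state. For $\zeta^*$ as in Lemma B.2(c),*

$$0\le\sum_s\theta_s(\zeta_s^*)\le\frac{kW}{\eta}+\sum_{t\text{ active}}\big(Y_t-f_t(x^*)\big).\tag{8}$$

*Moreover, $k=O(n^2L)$, and $\theta_s\le e^{O(L)}m_s$ on $K_s$ for every non-leaf $s$.*

**Proof.** Consider the effect of one backup on $\sum_s\theta_s(\zeta_s^*)$. For $s\ne o$, the number $q_s\lambda_s(\zeta^*[s])$ is added at $s$ and subtracted at $s^-$. Since $\zeta^*[o]=w_o$, the net change is $Y_t-f_t(x^*)$. The initial costs and the additions contribute at most $kW/\eta$, by Lemma B.1. Each term $\theta_s(\zeta_s^*)$ is nonnegative by Lemma B.5. This proves (8).

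Since $Y_t\le2$, $f_t(x^*)\ge0$ and $\zeta^*_s-\xi\zeta_s^\circ\in K_s$, it follows that

$$\theta_s(\zeta_s^\circ)\le\frac{kW/\eta+2T}{\xi}.$$

If $z\in K_s$ has mass one, then $\zeta_s^\circ-(r/R)z\in K_s$ by Lemma B.2. Hence $\theta_s\le k\Gamma m_s$ on $K_s$, where

$$\Gamma=\frac{R\,(W/\eta+2T)}{r\xi}=e^{O(L)}.$$

The potential is homogeneous of degree $-d$. At a state with $k-1$ additions, Lemma B.5 gives

$$(k\Gamma)^{-d}\,\Phi_s(m_s)\le\Phi_s(\theta_s)\le(2/3)^{k-1}\eta^{d}\,\Phi_s(m_s).$$

Here $0<\Phi_s(m_s)<\infty$ by Lemma B.2. So $k-1\le3d\ln(k\Gamma)$, which implies $k=O(n^2L)$. ∎

**Completing the proof.** Write $k$ now for the deterministic bound of Lemma B.6. Fix $x\in\mathcal X_\varepsilon$ and its vector $\zeta^*$. We divide the hands into three classes. The class of a hand is determined before it is played.

*Hands after a failure.* Up to the first failure there are at most $N+HT$ refreshes, each with at most $k$ centers and $n+1$ splits. Choose $\beta$ in Proposition 4.4 so that the probability of any failure is at most $1/T$. This needs only $\log(1/\beta)=O(L)$. These hands contribute at most $1$ to the expected regret.

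*Active hands before a failure.* Apply (8) after the last such hand and take expectations. Lemma B.4 and the inequality $u(x^*,y)\ge u(x,y)-\eta$ give

$$\mathbb E\sum_{t\text{ active}}\big(u(x,y_t)-u(x_t,y_t)\big)\le\frac{kW}{\eta}+117\eta H^2T\le O\!\left(\frac{n^3H^3NL}{\delta}\right)+\frac{\delta T}2.$$

*Waiting hands before a failure.* By Proposition 4.4, a refresh at $s$, with its splits and checks, has conditional expected cost at most $\Lambda N_s$ for some $\Lambda=\mathrm{poly}(n,H,1/\delta,L)$. Enlarge $\Lambda$ so that computing $V$, all $N_s$ and $x^\circ$ costs at most $\Lambda N$. Since $\sum_{s\text{ non-leaf}}N_s\le NH$, initialization has expected cost at most $2\Lambda NH$.

The number of later refreshes at $s$ is at most $\eta^{-1}$ times the sum of its values $p_s$. By Lemma B.4, their total expected cost is at most

$$\Lambda\,\mathbb E\sum_{t\text{ active}}\ \sum_{s\text{ non-leaf}}2\mu_s\le2\Lambda HT.$$

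Set the budget to $\lceil4\Lambda H/\delta\rceil$. Each waiting hand is preceded by a fully used budget. So the expected number of waiting hands is at most $\delta(T+N)/2$, and each has regret at most one.

Adding the three contributions proves the regret bound. Steps 1–3 cost $H\,\mathrm{poly}(n)$ operations, so the bound on the cost per hand follows. ∎

### B.4 Proof of Proposition 4.4

We use three published results.

- **(T1)** [Dong et al., 2021, Theorem 1.1]. Consider a linear program with objective $c$, $\nu$ variables, a box constraint of diameter $\Delta$, and equality constraints of full row rank. Suppose we are given a width-$\omega$ tree decomposition of the graph joining rows that share a variable. Suppose also that some feasible point is at distance at least $\rho$ from every face of the box. For $0<\gamma\le1/2$, an exactly feasible point with objective error at most $\gamma\|c\|_2\Delta$ can be found in expected time $\tilde O(\nu\omega^2\log(\Delta/(\gamma\rho)))$.

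- **(T2)** [Grötschel et al., 1988, Chapter 4]. For a convex body in $\mathbb R^d$ with known inner and outer balls, weak optimization, weak separation and weak membership reduce to one another. The time is polynomial in $d$ and in the logarithms of the radii and accuracy. In such time one can also find an affine image of the body that lies between the balls of radii $1$ and $(d+1)\sqrt d$ around the origin.

- **(T3)** [Dyer et al., 1991, Lovász and Simonovits, 1993]. Given a weak separation oracle for such a body, its volume can be estimated within a factor $1\pm\gamma$ with probability $1-\beta$. The time is polynomial in $d$, $1/\gamma$, $\log(1/\beta)$ and the logarithms of the radii.

Call a positive number *moderate* if it and its inverse are $e^{O(L)}$.

**Linear programs.** Each program below consists of (1) on the subgame at $s$, with $O(n)$ extra rows on the local coordinates at $s$ and at most one extra variable. Give each inequality other than $x\ge0$ its own slack variable. The rows are then independent: each inequality row has its own slack, and the other rows each introduce a new variable when read from the top down.

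Attach each row to the state that generates it, assigning $x(I')=x(I,a)$ to the state of $I$. Each variable then occurs only in rows of one state and its parent. This gives a tree decomposition of width $O(n^2)$, with $O(n^2N_s)$ variables. Lemma B.2(b) supplies a loose box of moderate size. Whenever there is a feasible point with moderate slacks, (T1) therefore reaches any moderate accuracy in $N_s\,\mathrm{poly}(n,L)$ expected operations.

**Centers.** Let $B=\{z\in K_s:\theta_s(z)\le1\}$. By Lemmas B.5 and B.6, $m_s\le\theta_s\le e^{O(L)}m_s$ on $K_s$. By Lemma B.2, $B$ has known inner and outer balls of moderate radii, and a moderate multiple of $\zeta^\circ$ is feasible with moderate slacks. Thus (T1) provides weak optimization over $B$, and (T2) provides weak separation.

Integrating over the sets $\{\theta_s\le t\}=tB$ gives

$$\Phi_s(\theta_s)=d!\,\mathrm{vol}(B),\qquad\int_{K_s}z\,e^{-\theta_s(z)}dz=(d+1)!\int_Bz\,dz.$$

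So $\bar z$ is $d+1$ times the centroid of $B$.

Pass to the coordinates given by (T2), and put $\rho=(d+1)\sqrt d$. The $i$th coordinate of the centroid is

$$\frac{\mathrm{vol}\{(z,t):z\in B,\ -2\rho\le t\le z_i\}}{\mathrm{vol}(B)}-2\rho.$$

Using (T3), estimate the centroid within Euclidean distance $\eta/(2(d+1))$. Map the estimate back and multiply it by $d+1$ to obtain $z$.

For $f\in K_s^*$, Lemma B.3(b) gives $0\le f\le f(\bar z)$ on $B$. In the new coordinates $B$ contains a unit ball, so the gradient of $f$ there has norm at most $f(\bar z)/2$. Hence $|f(z)-f(\bar z)|\le\eta f(\bar z)/4$ for all such $f$, which implies (2).

**Splits.** By (6), both $v_s-\rho'\zeta^\circ[s]$ and $w_s-\rho'\zeta^\circ[s]$ belong to $C_s$ for some moderate $\rho'$. For $w_o$, this follows from Lemma B.2(c) instead. So $C_s$ contains balls of moderate radius around $v_s$ and $w_s$. Both vectors have moderate norm and mass. Consequently

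$$\alpha^*=\max\{\alpha\ge0:\ \varphi\in P_s,\ \varphi[s]+\alpha v_s=w_s\}$$

is moderate.

For a small moderate $\alpha$, the vector $w_s-\alpha v_s-(\rho'/2)\zeta^\circ[s]$ lies in $C_s$. Extending it to $P_s$ and adding $(\rho'/2)\zeta^\circ$ gives a feasible point with moderate slacks. So (T1) finds an exactly feasible pair $(\alpha_s,\varphi_s)$ with $\alpha^*\le(1+\eta/3)\alpha_s$.

By linear programming duality,

$$\alpha^*=\min_{\lambda\in D}\lambda(w_s),\qquad D=\{\lambda\in C_s^*:\lambda(v_s)=1\}.$$

Within its hyperplane, $D$ has a moderate outer radius, because of the ball around $v_s$. By Lemma B.2(b), it contains a ball of moderate radius around $m_s/m_s(v_s)$.

To test weak membership of $\lambda$ in $D$, use (T1) to minimize $\lambda$ over $\{w\in C_s:m_s(w)\le1\}$ to accuracy $\gamma$. Either we find a point with negative value, so that $\lambda\notin D$, or $\lambda+\gamma m_s\in C_s^*$, so that $\lambda$ is within $e^{O(L)}\gamma$ of $D$.

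For any moderate $\gamma$, (T2) now finds $\lambda'$ within distance $\gamma$ of $D$ with $\lambda'(w_s)\le\alpha^*+\gamma$. By Lemma B.2(b), $\lambda'+2nR\gamma\,m_s$ lies exactly in $C_s^*$. Normalize it to have value one at $v_s$. For a sufficiently small moderate $\gamma$, the result $\lambda_s$ satisfies

$$\lambda_s(w_s)\le(1+\eta/3)\alpha^*\le(1+\eta)\alpha_s.$$

This establishes (3). Both procedures solve $\mathrm{poly}(n,1/\eta,L,\log(1/\beta))$ linear programs on the subgame, which gives the stated cost. ∎

### B.5 Proof of Proposition 5.1

Divide the hands into $M$ consecutive blocks of length $\ell=T/M$. In block $j$, P1 selects table $j$ and never quits.

(a) Let P1's bits be independent and uniform. Every algorithm earns $T/2$ in expectation. Guessing the majority bit at each table earns $T/2+(M/2)\,\mathbb E|Z|$, where $Z$ is a sum of $\ell$ independent uniform signs. Since $\mathbb EZ^2=\ell$ and $\mathbb EZ^4\le3\ell^2$, Hölder's inequality gives $\mathbb E|Z|\ge\sqrt{\ell/3}$. The regret averaged over sequences is therefore at least $\sqrt{MT}/4$, and some fixed sequence attains this.

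(b) Let P1 use one independent uniform bit throughout each block. A fixed strategy then earns $T$. Let $g_j$ be the success probability of the algorithm's strategy in the first hand of block $j$. That strategy is independent of the block's bit, so $\mathbb Eg_j=1/2$.

The sum of $u(x_t,y_t)$ over the block is $\ell g_j$ if the strategy does not change within it, and at most $\ell$ otherwise. At most $S$ blocks contain a change. The algorithm's expected payoff is thus at most $T/2+S\ell$, and some fixed sequence forces regret at least $T(1/2-S/M)$. ∎
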